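\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathfrak{M}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\GP}{sGP$_{ls}$}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for a subgradient method\\ for finding the maximum feasible subsystem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Pong approach the maximum feasible subsystem problem with respect to a closed set through a subgradient projection method with nonmonotone linesearch. Their main theorem states that the stepsizes stay away from zero, the steps vanish, the objective values converge, and all cluster points are stationary. We give a short, self-contained proof under the same hypotheses. In place of the customary induction over the memory of the linesearch, we take one limit of a block of consecutive iterates and look at the first index where the limiting objective value is largest. This single limit yields the last three assertions together. We also give a short proof of their theorem on Kurdyka-{\L}ojasiewicz exponents, without its strict concavity assumption, and treat their two sequential convergence theorems together, for any memory length.
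\end{abstract}

\section{Introduction}

Given nonempty closed sets $C,D_1,\ldots,D_m\subseteq\R^n$, none of which needs to be convex, the \emph{maximum feasible subsystem problem with respect to $C$} asks for a point of $C$ that lies in as many of the $D_i$ as possible. Ye and Pong \cite{YP} approximate it by a sequence of problems of the form
\begin{equation}\label{prob}
\min_{x\in C}\ \Psi(x):=\sum_{i=1}^m\psi(d_{D_i}^2(x)),
\end{equation}
with $\psi$ concave and increasing. They solve \eqref{prob} by a subgradient projection method, \GP{}, whose linesearch compares each trial value with the largest of the last $M+1$ objective values. Their main result \cite[Theorem~4.3]{YP} is that the method clusters at stationary points with stepsizes bounded away from zero, even though $\Psi$ is nonsmooth.\footnote{Results in \cite{YP} are numbered as in the arXiv version.}

The delicate part of that theorem is that $\norm{x^{t+1}-x^t}\to0$ and that $\Psi(x^t)$ converges. For this, \cite{YP} refers to the argument of \cite[Lemma~4]{WNF}, which goes back to Grippo, Lampariello and Lucidi \cite{GLL}. One selects an index $\ell(t)$ attaining the maximum in the linesearch, proves by induction on $j$ a pair of limit relations for the shifted sequences $\{x^{\ell(t)-j}\}$, and then recovers the whole sequence from these shifts. The same induction appears in \cite[Proposition~4.1]{KM}, and most recently in \cite[Lemma~3.7]{LMS} and \cite[Proposition~4.1]{JW}. Jia and Wang \cite[Proposition~5.1]{JW} follow it with a recursion that gives a quantitative decrease over $M+1$ iterations. Among recent subgradient methods, the closest to \GP{} are those for upper-$\mathcal C^2$ functions in \cite{ACPT}, which has no constraint set, and in \cite{KKL}, whose linesearch uses an average instead of a maximum.

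Here we prove \cite[Theorem~4.3]{YP} with neither the induction nor the recursion. We let the block $(x^t,\ldots,x^{t+M+1})$ converge along a subsequence to some $(y^0,\ldots,y^{M+1})$. In the limit, the linesearch criterion says that any of $y^1,\ldots,y^{M+1}$ with the largest objective value equals its predecessor. The first such point must therefore be $y^1$, and so $y^1=y^0$. Vanishing steps, convergence of the values and stationarity are all read off from this. Taking limits of consecutive iterates is classical for monotone methods \cite{Z}, and the remark about predecessors is used in \cite[Lemma~3.8]{LMS} for the degenerate case in which the maximum in the linesearch is eventually constant. Our point is that the limiting block is \emph{always} in this degenerate case. We have not seen this used to replace the induction.

We also revisit the results of \cite{YP} that connect \GP{} with the Kurdyka-{\L}ojasiewicz (KL) property. The longest proof in that paper, \cite[Lemmas~5.5 and 5.6, Theorem~5.7]{YP}, transfers a KL exponent from $\Psi$ to a potential function. We obtain this theorem from two Lipschitz estimates and two subgradient inequalities, and we do not need $\psi$ to be strictly concave.

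Section~\ref{sec2} fixes notation. Section~\ref{sec3} contains the whole proof of the main theorem. The KL results, which that proof does not use, are in Section~\ref{sec4}.

\section{Notation and preliminaries}\label{sec2}

We write $\partial f$ for the limiting subdifferential of a proper closed function $f$ \cite[Definition~8.3]{RW}, and $[s]_+:=\max\{s,0\}$. For a nonempty closed set $S\subseteq\R^n$, the symbols $d_S$, $P_S$, $\delta_S$ and $N_S:=\partial\delta_S$ stand for its distance function, set-valued projection, indicator function and normal cone. The horizon cone $S^\infty$ consists of all limits of sequences $\lambda_tx^t$ with $x^t\in S$ and $\lambda_t\downarrow0$. Because $S$ is closed and $d_S$ is continuous, the graph of $P_S$ is closed. Moreover, by \cite[Example~6.16]{RW},
\begin{equation}\label{normal}
y\in P_S(x)\ \Longrightarrow\ x-y\in N_S(y).
\end{equation}

The remaining material is needed only in Section~\ref{sec4}. If $S$ is convex, then \eqref{normal} is an equivalence, $P_S$ is single-valued and nonexpansive, and $\nabla d_S^2(x)=2(x-P_S(x))$. For $\nu\in(0,\infty]$, let $\Xi_\nu$ be the class of continuous concave $\phi:[0,\nu)\to\R_+$ with $\phi(0)=0$ that have a continuous positive derivative on $(0,\nu)$.

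\begin{definition}[\textbf{KL property}]
A proper closed function $f$ has the KL property at $\bar z\in\dom\partial f$ if, for some $\nu$ and some $\phi\in\Xi_\nu$,
\begin{equation}\label{KL}
\phi'(f(z)-f(\bar z))\dist(0,\partial f(z))\ge1
\end{equation}
for all $z$ near $\bar z$ with $0<f(z)-f(\bar z)<\nu$. It is a KL function if this holds at each point of $\dom\partial f$. It has exponent $\theta\in[0,1)$ if $\phi(s)$ can always be taken to be a multiple of $s^{1-\theta}$.
\end{definition}

\begin{lemma}[\textbf{Uniformized KL property} {\cite[Lemma~6]{BST}}]\label{unif}
Suppose that a proper closed function $f$ is constant on a compact set $\Omega$ and has the KL property at each of its points. Then there are $\epsilon,\nu>0$ and $\phi\in\Xi_\nu$ such that \eqref{KL} holds whenever $\bar z\in\Omega$, $d_\Omega(z)<\epsilon$ and $0<f(z)-f(\bar z)<\nu$.
\end{lemma}

\section{Global subsequential convergence of \GP{}}\label{sec3}

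From now on $\psi$ belongs to the class $\Theta$ of \cite{YP}. That is, $\psi:\R_+\to\R_+$ is concave and level-bounded, $\psi(0)=0$, and $\psi$ has a positive Lipschitz continuous derivative $\psi'$ on $\R_+$ (one-sided at $0$). As in \cite{YP}, a point $\bar x$ is called \emph{stationary} for $\Psi+\delta_C$ if
\begin{equation}\label{stat}
0\in\sum_{i=1}^m2\psi'(d_{D_i}^2(\bar x))\,(\bar x-P_{D_i}(\bar x))+N_C(\bar x).
\end{equation}
The method is stated as Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\caption{The method \GP{} of \cite{YP} for \eqref{prob}}\label{alg}
\begin{description}
\item[Step 0.] Fix $0<\alpha_{\min}<\alpha_{\max}$, $\eta\in(0,1)$, $\sigma>0$, an integer $M\ge0$ and $x^0\in C$. Put $t=0$.
\item[Step 1.] (a) Select $\alpha\in[\alpha_{\min},\alpha_{\max}]$ and $\xi_i^t\in P_{D_i}(x^t)$ for $i=1,\ldots,m$, and put
\[
g^t:=2\sum_{i=1}^m\psi'(d_{D_i}^2(x^t))(x^t-\xi_i^t),\qquad R_t:=\max_{[t-M]_+\le k\le t}\Psi(x^k).
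\]
(b) Select a trial point
\begin{equation}\label{trial}
\tilde x\in\argmin_{x\in C}\Big\{\inner{g^t}{x-x^t}+\frac1{2\alpha}\norm{x-x^t}^2\Big\}=P_C(x^t-\alpha g^t).
\end{equation}
(c) Replace $\alpha$ by $\eta\alpha$ and return to (b), unless
\begin{equation}\label{ls}
\Psi(\tilde x)+\frac\sigma2\norm{\tilde x-x^t}^2\le R_t.
\end{equation}
\item[Step 2.] Put $\alpha_t:=\alpha$ and $x^{t+1}:=\tilde x$, increase $t$ by one and return to Step 1.
\end{description}
\end{algorithm}

We begin with the linesearch. The estimate below is a form of \cite[Proposition~4.1]{YP}. We derive it by freezing the projections, as in distance majorization \cite{CZL}. Its constant $L:=2m\psi'(0)$ does not depend on the iterates, so the stepsize bound follows at once.

\begin{proposition}[\textbf{Descent estimate and stepsize bound}]\label{prop}
Every trial point satisfies
\begin{equation}\label{descent}
\Psi(\tilde x)\le\Psi(x^t)+\frac12\Big(L-\frac1\alpha\Big)\norm{\tilde x-x^t}^2.
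\end{equation}
Consequently, each linesearch terminates, and $\alpha_t\ge\min\{\alpha_{\min},\eta/(L+\sigma)\}$.
\end{proposition}
\begin{proof}
Put $w_i:=\psi'(\norm{x^t-\xi_i^t}^2)\le\psi'(0)$. Since $\xi_i^t\in D_i$ and $\psi$ is increasing and concave,
\begin{align*}
\Psi(\tilde x)\le\sum_{i=1}^m\psi(\norm{\tilde x-\xi_i^t}^2)
&\le\Psi(x^t)+\sum_{i=1}^mw_i\big(\norm{\tilde x-\xi_i^t}^2-\norm{x^t-\xi_i^t}^2\big)\\
&\le\Psi(x^t)+\inner{g^t}{\tilde x-x^t}+\frac L2\norm{\tilde x-x^t}^2.
\end{align*}
Comparing $\tilde x$ with $x^t\in C$ in \eqref{trial} gives $\inner{g^t}{\tilde x-x^t}\le-\frac1{2\alpha}\norm{\tilde x-x^t}^2$, and \eqref{descent} follows. As $\Psi(x^t)\le R_t$, no $\alpha\le1/(L+\sigma)$ is rejected by \eqref{ls}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}[{\cite[Theorem~4.3]{YP}}]\label{main}
Let $\psi\in\Theta$ and $C^\infty\cap\bigcap_{i=1}^mD_i^\infty=\{0\}$. Then every run of \GP{} has the following properties.
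\begin{enumerate}
\item[\rm(a)] The sequences $\{x^t\},\{\xi_1^t\},\ldots,\{\xi_m^t\}$ are bounded, and $\inf_t\alpha_t>0$.
\item[\rm(b)] $\norm{x^{t+1}-x^t}\to0$, and $\Psi(x^t)$ converges to $l_*:=\lim_tR_t$.
\item[\rm(c)] All cluster points of $\{x^t\}$ are stationary for $\Psi+\delta_C$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{ls}, we have $0\le R_{t+1}\le\max\{R_t,\Psi(x^{t+1})\}=R_t$. Hence $l_*$ exists.

(a) The stepsize bound is in Proposition~\ref{prop}. For boundedness we argue as in \cite{YP}. Since $\psi(\norm{x^t-\xi_i^t}^2)\le\Psi(x^t)\le R_0$ and $\psi$ is level-bounded, each sequence $\{x^t-\xi_i^t\}$ is bounded. If $\{x^t\}$ were unbounded, then along a subsequence $\norm{x^t}\uparrow\infty$ and $x^t/\norm{x^t}$ would tend to a unit vector. Each $\xi_i^t/\norm{x^t}$ would have the same limit, which would thus lie in $C^\infty\cap\bigcap_iD_i^\infty$. This is impossible, so $\{x^t\}$ and all $\{\xi_i^t\}$ are bounded.

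(b) and (c). Let $T$ be any infinite set of indices. By (a), along an infinite subset of $T$,
\[
x^{t+j}\to y^j\quad(0\le j\le M+1),\qquad \xi_i^t\to\xi_i^*\quad(1\le i\le m),\qquad\alpha_t\to\alpha_*>0.
\]
As $\Psi$ is continuous, taking limits in the definition of $R_{t+M+1}$ and in \eqref{ls} gives
\begin{equation}\label{block}
\max_{1\le j\le M+1}\Psi(y^j)=l_*,\qquad
\Psi(y^j)+\frac\sigma2\norm{y^j-y^{j-1}}^2\le l_*\quad(1\le j\le M+1).
\end{equation}
Let $j\ge1$ be the first index with $\Psi(y^j)=l_*$. Then \eqref{block} forces $y^{j-1}=y^j$, so $j=1$ by minimality. Thus
\[
y^1=y^0\quad\text{and}\quad\Psi(y^0)=l_*.
\]
Every subsequence of $\{(\norm{x^{t+1}-x^t},\Psi(x^t))\}$ therefore has a further subsequence tending to $(0,l_*)$, which proves (b).

Along the same indices, $g^t\to g^*:=2\sum_i\psi'(d_{D_i}^2(y^0))(y^0-\xi_i^*)$. Since projections have closed graphs, $\xi_i^*\in P_{D_i}(y^0)$ and $y^0=y^1\in P_C(y^0-\alpha_*g^*)$. Hence $-g^*\in N_C(y^0)$ by \eqref{normal}, and $y^0$ satisfies \eqref{stat}. Every cluster point arises as $y^0$ for a suitable $T$, which proves (c).
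\end{proof}

The argument for (b) used only the criterion \eqref{ls}, the boundedness of $\{x^t\}$ and the continuity of $\Psi$. It thus applies to any method with these three features, however its trial points are produced.

\section{Sequential convergence and KL exponents}\label{sec4}

Both results of this section involve the potential function
\[
\F(x,\xi,u):=\delta_C(x)+\sum_{i=1}^m\big[\rho^*(u_i)-u_i\norm{x-\xi_i}^2+\delta_{D_i}(\xi_i)\big]
\]
on $\R^n\times\R^{mn}\times\R^m$, introduced in \cite{YP} for $C=\R^n$. Here $\rho(s):=-\psi(s)$ for $s\ge0$ and $\rho(s):=s^2-\psi'(0)s$ for $s<0$, and $\rho^*$ is the conjugate of $\rho$. The function $\rho$ is convex, and $\rho'$ is negative and Lipschitz continuous on $\R$.

For $s\ge0$, the Fenchel-Young inequality reads $\rho^*(u_i)-u_is\ge\psi(s)$, with equality when $u_i=\rho'(s)$. Therefore
\begin{equation}\label{major}
\F(x,\xi,u)\ge\Psi(x),\ \text{ with equality if }x\in C,\ \xi_i\in P_{D_i}(x),\ u_i=\rho'(d_{D_i}^2(x))\text{ for all }i.
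\end{equation}
Next, $\F$ is a smooth function plus a separable one. Its subdifferential is thus the gradient of the former plus the product of the subdifferentials of the separate terms \cite[Exercise~8.8, Proposition~10.5]{RW}. Since $\partial\rho^*=(\rho')^{-1}$, we have $(a,b,c)\in\partial\F(x,\xi,u)$ if and only if, for all $i$,
\begin{equation}\label{subdiff}
\begin{gathered}
a\in-2\sum_{k=1}^mu_k(x-\xi_k)+N_C(x),\\
b_i\in-2u_i(\xi_i-x)+N_{D_i}(\xi_i),\qquad u_i=\rho'(\norm{x-\xi_i}^2+c_i).
\end{gathered}
\end{equation}

\subsection{Global sequential convergence of \GP{} with $M\ge0$}

Write $s_t:=\norm{x^{t+1}-x^t}$. Convergence of the whole sequence calls for a quantitative bound on $s_t$. The following lemma and its proof are adapted from Jia and Wang \cite[Proposition~5.1]{JW}, who treat proximal gradient methods.

\begin{lemma}\label{JWlem}
For all $t$, we have $\frac\sigma2s_t^2\le(1+L/\sigma)^M(R_t-R_{t+M+1})$.
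\end{lemma}
\begin{proof}
For $j\ge t$, put $e_j:=R_t-\Psi(x^j)\ge0$. Since $R_j\le R_t$, \eqref{ls} gives $\frac\sigma2s_j^2\le e_{j+1}$. Then \eqref{descent} gives $e_j\le e_{j+1}+\frac L2s_j^2\le(1+L/\sigma)e_{j+1}$. Hence $\frac\sigma2s_t^2\le e_{t+1}\le(1+L/\sigma)^Me_j$ for $t+1\le j\le t+M+1$. The least of these $e_j$ is $R_t-R_{t+M+1}$.
\end{proof}

For $M=0$, case (i) below is \cite[Theorem~5.1]{YP}, and case (ii) with $C=\R^n$ is \cite[Theorem~5.4]{YP}. The proof is the usual KL summation \cite{BST}, with the KL inequality applied at an index attaining $R_t$, as in \cite{QP,QTPQ,LMS}.

\begin{theorem}\label{seq}
In the setting of Theorem~\ref{main}, suppose that either
{\rm(i)} each $D_i$ is convex and $\Psi+\delta_C$ is a KL function, or
{\rm(ii)} $\F$ is a KL function.
Then $\sum_ts_t<\infty$, and $\{x^t\}$ converges to a stationary point of $\Psi+\delta_C$.
\end{theorem}
\begin{proof}
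We first find a KL function $F$ and a bounded sequence $\{z^t\}$, with set of cluster points $\Omega$, such that
\begin{equation}\label{lift}
\Psi(x^{t+1})\le F(z^t)\to l_*,\qquad\dist(0,\partial F(z^t))=O(s_t),\qquad F=l_*\text{ on }\Omega.
\end{equation}
Put $h^t:=x^{t+1}-x^t$. By \eqref{trial} and \eqref{normal}, $v^t:=-g^t-h^t/\alpha_t\in N_C(x^{t+1})$.

In case (i), take $F=\Psi+\delta_C$ and $z^t=x^{t+1}$. Here $g^t=\nabla\Psi(x^t)$, and $\nabla\Psi$ is Lipschitz on bounded sets. So $g^{t+1}+v^t\in\partial F(z^t)$ has norm $O(s_t)$, and \eqref{lift} follows from Theorem~\ref{main}.

In case (ii), take $F=\F$ and $z^t=(x^{t+1},\xi^t,u^t)$, where $u_i^t:=\rho'(d_{D_i}^2(x^t))$. By \eqref{major},
\[
\Psi(x^{t+1})\le\F(z^t)=\F(x^t,\xi^t,u^t)+O(s_t)=\Psi(x^t)+O(s_t).
\]
As $s_t\to0$, every point of $\Omega$ meets the conditions for equality in \eqref{major}, so $\F=l_*$ on $\Omega$. Using the normal vectors $v^t$ and $-2u_i^t(x^t-\xi_i^t)$ in \eqref{subdiff}, we obtain the element of $\partial\F(z^t)$ with components
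\[
a=-\Big(\frac1{\alpha_t}+2\sum_{i=1}^mu_i^t\Big)h^t,\qquad b_i=2u_i^th^t,\qquad c_i=\norm{x^t-\xi_i^t}^2-\norm{x^{t+1}-\xi_i^t}^2.
\]
These are all $O(s_t)$, so \eqref{lift} holds again.

If $R_t=l_*$ for some $t$, then $\{x^t\}$ is eventually constant by Lemma~\ref{JWlem}. Suppose therefore that $R_t>l_*$ for all $t$. Passing to the limit in \eqref{lift} shows that $0\in\partial F(z)$ for $z\in\Omega$, so Lemma~\ref{unif} applies to $F$ and $\Omega$ and provides a function $\phi$. For large $t$, choose $k\in\{t-M-1,\ldots,t-1\}$ with $\Psi(x^{k+1})=R_t$. Then $F(z^k)\ge R_t>l_*$. As $\phi'$ is nonincreasing, there is a constant $\kappa$ with
\[
1\le\kappa s_k\,\phi'(F(z^k)-l_*)\le\kappa(M+1)A_t\,\phi'(R_t-l_*),\qquad A_t:=\frac{s_{t-1}+\cdots+s_{t-M-1}}{M+1}.
\]
By concavity,
\[
\Delta_t:=\phi(R_t-l_*)-\phi(R_{t+M+1}-l_*)\ge\phi'(R_t-l_*)(R_t-R_{t+M+1}).
\]
Together with Lemma~\ref{JWlem}, these inequalities give $\kappa'$ and $t_0$ such that $s_t^2\le\kappa'A_t\Delta_t$, and hence $2s_t\le A_t+\kappa'\Delta_t$, for $t\ge t_0$. Summing yields
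\[
2\sum_{t=t_0}^Ns_t\le\sum_{t=0}^Ns_t+\kappa'(M+1)\phi(R_{t_0}-l_*)\qquad(N\ge t_0).
\]
Thus $\sum_ts_t<\infty$, and the limit of $\{x^t\}$ is stationary by Theorem~\ref{main}(c).
\end{proof}

\subsection{Transferring the KL exponent from $\Psi+\delta_C$ to $\F$}

For $C=\R^n$ and strictly concave $\psi$, the next result is \cite[Theorem~5.7]{YP}. A related transfer, for majorants of difference-of-convex functions, is \cite[Theorem~4.1]{LPT}. The idea of our proof is to solve \eqref{subdiff} for $\xi$ and $u$. A subgradient of size $r$ then places $(\xi,u)$ within $O(r)$ of the minimizer of $\F(x,\cdot,\cdot)$, and the value within $O(r^2)$ of the minimum $\Psi(x)$.

\begin{theorem}\label{exponent}
Let $\psi\in\Theta$ and let each $D_i$ be convex. If $\Psi+\delta_C$ is a KL function with exponent $\theta\in[\frac12,1)$, then so is $\F$.
\end{theorem}
\begin{proof}
Fix $\bar z=(\bar x,\bar\xi,\bar u)\in\dom\partial\F$. By \eqref{subdiff}, $\bar x\in C$ and each $\bar u_i$ is negative. Since $\Psi$ is continuously differentiable, the hypothesis provides $\kappa>0$ and a closed ball $\mathcal N$ around $\bar z$ on which each $u_i$ is negative and
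\begin{equation}\label{KLPsi}
\Psi(x)-\Psi(\bar x)\le\kappa\dist(0,\nabla\Psi(x)+N_C(x))^{1/\theta}\quad\text{whenever }x\in C.
\end{equation}
Let $z=(x,\xi,u)\in\mathcal N$, and let $(a,b,c)\in\partial\F(z)$ have norm $r\le1$. The constants in $O(\cdot)$ below do not depend on these choices. Put $\hat\xi_i:=P_{D_i}(x)$ and $\hat u_i:=\rho'(\norm{x-\hat\xi_i}^2)$. As $D_i$ is convex and $u_i<0$, the second line of \eqref{subdiff} says that
\[
\xi_i=P_{D_i}\Big(x-\frac{b_i}{2u_i}\Big),\qquad u_i=\rho'(\norm{x-\xi_i}^2+c_i).
\]
Both $P_{D_i}$ and $\rho'$ are Lipschitz, so $\xi_i-\hat\xi_i=O(r)$, and then $u_i-\hat u_i=O(r)$. Comparing $\nabla\Psi(x)=-2\sum_i\hat u_i(x-\hat\xi_i)$ with the first line of \eqref{subdiff}, we get
\begin{equation}\label{gradbound}
\dist(0,\nabla\Psi(x)+N_C(x))=O(r).
\end{equation}

Next, $c$ is a subgradient of the convex function $\F(x,\xi,\cdot)$ at $u$. Also, multiplying the inclusion for $b_i$ by $\hat u_i/u_i>0$ shows that $(\hat u_ib_i/u_i)_{i=1}^m$ is a subgradient of the convex function $\F(x,\cdot,\hat u)$ at $\xi$. The two subgradient inequalities and \eqref{major} give
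\begin{equation}\label{valbound}
\F(z)\le\F(x,\hat\xi,\hat u)+\inner{c}{u-\hat u}+\sum_{i=1}^m\frac{\hat u_i}{u_i}\inner{b_i}{\xi_i-\hat\xi_i}=\Psi(x)+O(r^2).
\end{equation}
Since $\F(\bar z)\ge\Psi(\bar x)$ and $r^2\le r^{1/\theta}$, it follows from \eqref{KLPsi}--\eqref{valbound} that
\[
\F(z)-\F(\bar z)\le\kappa'r^{1/\theta}
\]
for a constant $\kappa'\ge1$. For subgradients of norm $r>1$, the same bound is automatic when $\F(z)<\F(\bar z)+1$. Taking the infimum over all subgradients gives \eqref{KL} for $\F$ at $\bar z$, with $\nu=1$ and $\phi(s)=(\kappa')^\theta s^{1-\theta}/(1-\theta)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACPT} F.~J. Arag\'on-Artacho, R.~Campoy, P.~P\'erez-Aros and D.~Torregrosa-Bel\'en, \emph{Nonmonotone subgradient methods based on a local descent lemma}, arXiv:2510.19341.

\bibitem{BST} J.~Bolte, S.~Sabach and M.~Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp.~459--494.

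\bibitem{CZL} E.~C. Chi, H.~Zhou and K.~Lange, \emph{Distance majorization and its applications}, Math. Program., 146 (2014), pp.~409--436.

\bibitem{GLL} L.~Grippo, F.~Lampariello and S.~Lucidi, \emph{A nonmonotone line search technique for Newton's method}, SIAM J. Numer. Anal., 23 (1986), pp.~707--716.

\bibitem{JW} X.~Jia and K.~Wang, \emph{Convergence theory of Grippo-type nonmonotone proximal gradient methods under local Lipschitz continuity and the Kurdyka-{\L}ojasiewicz property}, arXiv:2612.50481.

\bibitem{KKL} C.~Kanzow, J.~Kr\"uger and L.~Lehmann, \emph{Projected subgradient methods for a class of nonsmooth and nonconvex optimization problems}, arXiv:2609.02517.

\bibitem{KM} C.~Kanzow and P.~Mehlitz, \emph{Convergence properties of monotone and nonmonotone proximal gradient methods revisited}, J. Optim. Theory Appl., 195 (2022), pp.~624--646.

\bibitem{LMS} P.~Liu, B.~Mordukhovich and H.~Shen, \emph{Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization}, arXiv:2612.26320.

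\bibitem{LPT} T.~Liu, T.~K. Pong and A.~Takeda, \emph{A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection}, arXiv:1804.07213.

\bibitem{QP} Y.~Qian and S.~Pan, \emph{Convergence of a class of nonmonotone descent methods for KL optimization problems}, arXiv:2201.00639.

\bibitem{QTPQ} Y.~Qian, T.~Tao, S.~Pan and H.~Qi, \emph{GLL-type nonmonotone descent methods revisited under Kurdyka-{\L}ojasiewicz property}, arXiv:2504.11385.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.

\bibitem{WNF} S.~J. Wright, R.~D. Nowak and M.~A.~T. Figueiredo, \emph{Sparse reconstruction by separable approximation}, IEEE Trans. Signal Process., 57 (2009), pp.~2479--2493.

\bibitem{YP} M.~Ye and T.~K. Pong, \emph{A subgradient-based approach for finding the maximum feasible subsystem with respect to a set}, SIAM J. Optim., 30 (2020), pp.~1274--1299; arXiv:1805.03030.

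\bibitem{Z} W.~I. Zangwill, \emph{Nonlinear Programming: A Unified Approach}, Prentice-Hall, 1969.

\end{thebibliography}

\end{document}
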